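# Soundness and Preservation of Solutions for the Liberalized δ-Rule via Henkin Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of soundness and preservation of solutions for the strong version of Wirth's classical first-order sequent and tableau calculi without Skolemization. Definitions and conclusions are the original ones, and the axiom of choice is used as before. The simplification comes from showing that strong reduction, though defined via raising functions, is ordinary consequence under Henkin witness axioms.

## 1 Introduction

This section describes the theorem, the idea of our proof, and earlier work. Notation follows in §2, and the syntactic side conditions in §3. In §4 we remove the raising functions from the notion of reduction. The theorem is stated in three parts in §5. We conclude in §6 and collect the proofs in §7.

### 1.1 The Liberalized δ-Rule

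In a free-variable calculus, a γ-step replaces an existentially quantified variable with a *free γ-variable*, to be instantiated later. A δ-step replaces a universally quantified variable with a parameter, called a *free δ-variable*, and restricts later instantiations. The δ-rule is *liberalized* if this restriction is computed from the principal formula instead of the whole sequent, cf. Smullyan (1968) and Hähnle & Schmitt (1994). Wirth (1998) records the restrictions in a relation $R$, the *variable-condition*, and so needs no Skolem terms.

**Example 1.1** (after Example 1.3 of Wirth (1998)). The formula

$$(\exists x{:}\,\forall x'{:}\ x=x')\ \lor\ (\exists x{:}\,\forall x'{:}\ x'\neq x)$$

is false in every universe with at least two objects. It expands to a sequent containing $u=y$ and $z\ne v$, with γ-variables $u,v$, δ-variables $y,z$, and $R=\{(u,y),(v,z)\}$. The substitution $\{u\mapsto z,\ v\mapsto y\}$ would yield a tautology. It is rejected because it forms a cycle with $R$.

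### 1.2 Preservation of Solutions

The main result of Wirth (1998) consists of his Theorems 5.15–5.17 on the *strong version* of the calculi, the one admitting the liberalized δ-rule. At every stage of a proof attempt, each proposition *strongly reduces* to its open goals. Hence solutions of the goals are solutions of the proposition, and a closed proof establishes its validity. The δ-variables introduced by δ-steps may occur in the computed answer, where they can be read existentially.

In this semantics a γ-variable denotes a *raising function* of the values of certain δ-variables. These functions cause most of the work in the original proof. For instantiation steps they are composed, and the resulting dependencies are shown to be wellfounded (Lemmas 3.6 and 5.12 there). For closed proofs they are interleaved with the choice of values for the δ-variables, and then rebuilt (Lemma 5.10 there).

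### 1.3 Henkin Valuations

A δ-step from $\forall x{:}\,A(x)$ to $A(y)$ is correct under every valuation that satisfies the witness axiom $A(y)\to\forall x{:}\,A(x)$. We show that strong reduction is *exactly* the preservation of truth under such valuations. Preservation under instantiation then amounts to substituting into a consequence. Moreover, the axioms at the leaves of a closed proof hold for constant values of the γ-variables, so only the δ-variables need a recursive definition.

Witness axioms go back to Henkin (1949), and acyclic families of them to the regular sets of Smullyan (1968). They are used to justify quantifier rules by Paulson (1989, §7.2) and Komara (2019), and in the form of ε-terms by Giese & Ahrendt (1999). The closest argument we know is the proof of Theorem 2.8 in Aguilera & Baaz (2019), which they attribute to their referee. It adds witness axioms to a proof and discharges them along an acyclic relation. It treats finished proofs whose end-sequent contains no eigenvariable, so instantiation steps and solutions do not arise.

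Wirth (1998) himself notes the connection with Hilbert's ε. In verifying the δ-rule he also uses the observation behind our Lemma 4.3(1). His framework is extended in Wirth (2004) and simplified in Wirth (2017, cf. §1.1 there). The latter obtains shorter proofs by changing the kinds of variables and conditions, and retains raising over a class of free atoms. We keep the notions of 1998. Our contribution is the equivalence in Lemma 4.3(2), of which we know no earlier statement, and the proof built on it.

## 2 Basic Notions, Notations, and Assumptions

Relations compose from left to right: $a\,(P\circ Q)\,c$ means $a\,P\,b\,Q\,c$ for some $b$. We write $P^+$ and $P^*$ for the transitive and the reflexive-transitive closure. We set $P\langle X\rangle:=\{a\mid a\,P\,b\text{ for some }b\in X\}$ and $P\langle b\rangle:=P\langle\{b\}\rangle$. A relation $P$ is *wellfounded* if there is no *descending sequence*, i.e. none with $s_{i+1}\,P\,s_i$ for all $i\in\mathbb N$. Equivalently, $P^+$ is a wellfounded ordering. We assume the axiom of choice.

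The sets $V_\gamma$ of free γ-variables, $V_\delta$ of free δ-variables, and $V_{\rm bound}$ of bound variables are disjoint, and infinite for each sort. The free variables of an expression $B$ form the sets $V_\gamma(B)$ and $V_\delta(B)$. Quantifiers on the same variable are never nested. Substitutions replace free variables with terms that contain no bound variables. All substitutions and assignments respect sorts. A *sequent* is a finite list of formulas. The *conjugate* $\overline A$ is $B$ if $A$ has the form $\neg B$, and $\neg A$ otherwise.

Validity and reduction refer to every member of a fixed class of structures with nonempty universes.¹ All our arguments concern one such structure $\mathcal A$ at a time.

A *valuation* is a map $\rho:V_\gamma\uplus V_\delta\to\mathcal A$. Changing its value at $y$ to $a$ gives $\rho[y\mapsto a]$. We write $\rho\models B$ if the formula $B$ is true under $\rho$. A sequent is satisfied if one of its formulas is, and a set of sequents if all its members are. For a substitution $\sigma$, the valuation $\rho_\sigma$ maps each free variable $w$ to the value of $w\sigma$ under $\rho$. Like the original, we rely on two facts:

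- **Coincidence:** The value of a term or formula depends only on the values of the free variables occurring in it.
- **Substitution:** $\rho\models B\sigma$ iff $\rho_\sigma\models B$.

The classical meaning of connectives and quantifiers is needed only for the concrete rules of Theorem 5.4.

## 3 Variable-Conditions and Choice-Conditions

Apart from notation, all definitions below except Definition 4.2 are those of Wirth (1998). None of the conditions or substitutions has to be finite.

**Definition 3.1 (Choice-Condition, Extension).** A *variable-condition* is a relation $R\subseteq V_\gamma\times V_\delta$. A partial function $C$ from $V_\delta$ to formulas is an *$(R,<)$-choice-condition* if

1. $<$ is a wellfounded ordering on $V_\delta$ with $R\circ{<}\subseteq R$, and
2. for each $y\in\operatorname{dom}C$, we have $z<y$ for all $z\in V_\delta(C(y))\setminus\{y\}$, and $u\,R\,y$ for all $u\in V_\gamma(C(y))$.

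An *extension* of $(C,R,<)$ is a triple $(C',R',<')$ such that $C\subseteq C'$, $R\subseteq R'$, and $C'$ is an $(R',<')$-choice-condition.

From now on, $C$ is an $(R,<)$-choice-condition.

**Definition 3.2 (Strong Existential $R$-Substitution, Update).** For a substitution $\sigma$ with domain $V_\gamma$, let

$$E_\sigma:=\{(v,u)\mid v\in V_\gamma(\sigma(u))\},\qquad U_\sigma:=\{(y,u)\mid y\in V_\delta(\sigma(u))\},\qquad T:=U_\sigma\circ R.$$

We call $\sigma$ a *strong existential $R$-substitution* if $T$ is wellfounded. In this case the *(extended strong) $\sigma$-update* $(C',R',<')$ of $(C,R,<)$ is given by

$$C'(y):=C(y)\sigma\quad(y\in\operatorname{dom}C),\qquad R':=E_\sigma\circ R\circ T^*,\qquad {<'}:=({<}\circ T^*)\cup T^+.$$

The original proof uses Theorem 62 of Doornbos et al. (1997) on unions of terminating relations. The following elementary special case suffices.

**Lemma 3.3 (Absorption).** *If $P$ and $Q$ are wellfounded and $Q\circ P\subseteq Q$, then $P\cup Q$ is wellfounded.*

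**Lemma 3.4 (Update).** *If $(C',R',<')$ is the $\sigma$-update for a strong existential $R$-substitution $\sigma$, then $C'$ is an $(R',<')$-choice-condition.*

## 4 Two Descriptions of Reduction

**Definition 4.1 (Strong Validity, Strong Reduction).** A *strong existential $(\mathcal A,R)$-valuation* $e$ consists of a relation $S_e\subseteq V_\delta\times V_\gamma$ such that $S_e\circ R$ is wellfounded, and of functions

$$e(u):(S_e\langle u\rangle\to\mathcal A)\to\mathcal A\qquad(u\in V_\gamma).$$

It extends each $\pi:V_\delta\to\mathcal A$ to a valuation $\pi^e$ by $\pi^e(u):=e(u)(\pi|_{S_e\langle u\rangle})$.²

- $\pi$ is *$e$-compatible with $C$* if, for each $y\in\operatorname{dom}C$, $\ \pi^e\models C(y)$ implies $(\pi[y\mapsto a])^e\models C(y)$ for all $a$.
- $e$ *solves* a set $G$ of sequents if $\pi^e\models G$ for all $\pi$ that are $e$-compatible with $C$.
- $G$ is *$C$-strongly $R$-valid* if some strong existential $(\mathcal A,R)$-valuation solves it.
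- $G_0$ *strongly $(R,C)$-reduces to* $G_1$ if $\pi^e\models G_1$ implies $\pi^e\models G_0$, for all strong existential $(\mathcal A,R)$-valuations $e$ and all $\pi$ that are $e$-compatible with $C$.

Thus, if $G_0$ strongly reduces to $G_1$, every solution of $G_1$ solves $G_0$.

Each map $\chi:V_\gamma\to\mathcal A$ is a strong existential $(\mathcal A,R)$-valuation for every $R$, with $S_\chi=\emptyset$ and $\pi^\chi=\chi\uplus\pi$. We call these existential valuations *constant*.

**Definition 4.2 (Henkin Valuation).** $H(C)$ is the set of valuations $\rho$ such that, for each $y\in\operatorname{dom}C$,

$$\rho\models C(y)\quad\text{implies}\quad\rho[y\mapsto a]\models C(y)\text{ for all }a.$$

This definition mentions neither $e$ nor $R$ nor $<$.

**Lemma 4.3 (Reduction).**

1. *For a strong existential $(\mathcal A,R)$-valuation $e$, a map $\pi:V_\delta\to\mathcal A$ is $e$-compatible with $C$ iff $\pi^e\in H(C)$.*
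2. *$G_0$ strongly $(R,C)$-reduces to $G_1$ iff every $\rho\in H(C)$ that satisfies $G_1$ satisfies $G_0$.*

**Lemma 4.4 (Instantiation).** *If $(C',R',<')$ is the $\sigma$-update for a strong existential $R$-substitution $\sigma$, then $\rho\in H(C')$ iff $\rho_\sigma\in H(C)$.*

**Example 4.5.** The proof of Lemma 4.4 uses only that $T$ is irreflexive. Longer cycles are harmful because they can leave no Henkin valuation at all. In Example 1.1, the rejected substitution would turn $C(y)$ into $z=y$ and $C(z)$ into $z\ne y$. In a universe with at least two objects, a Henkin valuation would have to falsify both formulas.

## 5 The Strong Version

**Definition 5.1 (Proof Forest, Closedness, Invariant).** A *strong proof forest* $(F,C,R,<)$ consists of an $(R,<)$-choice-condition $C$ and a set $F$ of pairs $(\Gamma,t)$ of a sequent and a tree.

In a sequent calculus, the nodes of $t$ carry sequents, and $\operatorname{Goals}(t)$ is the set of those at the leaves. In a tableau calculus, the nodes carry formulas. The goal of a leaf then lists the conjugates of the formulas from that leaf to the root, and $\operatorname{Goals}(t)$ is the set of these goals.

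We fix a set $\mathcal{AX}$ of *axioms*. This means that in each structure considered there is some $\chi:V_\gamma\to\mathcal A$ with $\chi\uplus\pi\models\mathcal{AX}$ for all $\pi$.¹ A tree $t$ is *closed* if $\operatorname{Goals}(t)\subseteq\mathcal{AX}$.

The *strong invariant condition* requires $\{\Gamma\}$ to strongly $(R,C)$-reduce to $\operatorname{Goals}(t)$ for each $(\Gamma,t)\in F$.

The next three theorems are Theorems 5.15, 5.16, and 5.17 of Wirth (1998).

**Theorem 5.2 (Closed Trees).** *Suppose that $(F,C,R,<)$ satisfies the strong invariant condition, that $(\Gamma,t)\in F$, and that $t$ is closed. Then $\Gamma$ is $C$-strongly $R$-valid.*

*Moreover, let $\varsigma:V_\delta(\Gamma)\cap\operatorname{dom}C\to V_\gamma\setminus V_\gamma(\Gamma)$ be injective, and set*

$$R_0:=\{(u,z)\in R\mid u\notin\operatorname{ran}\varsigma\},$$

$$R_1:=R_0\ \cup\ \{(\varsigma(y),z)\mid y\in\operatorname{dom}\varsigma,\ y<z\}\ \cup\ (V_\gamma\times\operatorname{dom}C).$$

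*Then $\Gamma\varsigma$ is $\emptyset$-strongly $R_0$-valid and $\emptyset$-strongly $R_1$-valid.*

**Theorem 5.3 (Abstract Calculi).** *Every finite sequence of the following steps leads from $(\emptyset,\emptyset,\emptyset,\emptyset)$ to a strong proof forest that satisfies the strong invariant condition. Each step takes $(F,C,R,<)$ to $(F',C',R',<')$.*

- **Hypothesizing:** *Keep $C$ and $<$. Let $R':=R\cup R''$ be a variable-condition with $R''\circ{<}\subseteq R'$. Add a pair $(\Gamma,t)$, where $t$ is a single node (for tableaux: a single branch) with goal $\Gamma$.*
- **Expansion:** *Let $(C',R',<')$ be an extension of $(C,R,<)$. Take $(\Gamma,t)\in F$, a leaf of $t$ with goal $\Delta$, and a finite set $G$ of sequents to which $\{\Delta\}$ strongly $(R',C')$-reduces. For tableaux, the members of $G$ must have the form $\Lambda\Delta$. Below the leaf attach, for each member of $G$, a node (for tableaux: a branch) having that member as its goal.*³
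- **Instantiation:** *Take a strong existential $R$-substitution $\sigma$. Let $F':=F\sigma$, and let $(C',R',<')$ be the $\sigma$-update.*

The concrete rules expand a sequent $\Gamma\,\Phi\,\Pi$ with principal formula $\Phi$ as follows.

| Rule | $\Phi$ | Children |
|---|---|---|
| α | $A\lor B$ | $A\ B\ \Gamma\ \Pi$ |
| α | $\neg(A\land B)$ | $\overline A\ \overline B\ \Gamma\ \Pi$ |
| α | $\neg\neg A$ | $A\ \Gamma\ \Pi$ |
| β | $A\land B$ | $A\ \Gamma\ \Pi$ and $B\ \Gamma\ \Pi$ |
| β | $\neg(A\lor B)$ | $\overline A\ \Gamma\ \Pi$ and $\overline B\ \Gamma\ \Pi$ |
| γ | $\exists x{:}\,A$ | $A\{x\mapsto u\}\ \Gamma\ \Phi\ \Pi$ |
| γ | $\neg\forall x{:}\,A$ | $\overline{A\{x\mapsto u\}}\ \Gamma\ \Phi\ \Pi$ |
| δ | $\forall x{:}\,A$ | $A\{x\mapsto y\}\ \Gamma\ \Pi$ |
| δ | $\neg\exists x{:}\,A$ | $\overline{A\{x\mapsto y\}}\ \Gamma\ \Pi$ |

Here $u\in V_\gamma$, and $y\in V_\delta$ lies outside $V_\delta(A\,\Gamma\,\Pi)\cup\operatorname{dom}({<})\cup\operatorname{dom}C$. The α-, β-, and γ-rules keep $(C,R,<)$. For a δ-rule, let $N$ be the first formula of the child, $X:=V_\delta(A)$, and $L:=X\cup{<}\langle X\rangle$. The rule sets

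$$C':=C\cup\{(y,N)\},\qquad R':=R\cup\big((V_\gamma(A)\cup R\langle X\rangle)\times\{y\}\big),\qquad {<'}:={<}\cup(L\times\{y\}).$$

**Theorem 5.4 (Concrete Rules).** *Every application of one of these rules is an Expansion step of the sequent calculus of Theorem 5.3.*

Instantiation steps also instantiate the proposition, so Theorem 5.2 speaks about the computed answer. The three theorems do not need the passage back to the uninstantiated proposition, which is Lemma 5.12(6a) of Wirth (1998). We add it as a supplement. Its proof takes over his composition of raising functions and obtains wellfoundedness from Lemma 3.3.

**Lemma 5.5 (Undoing an Instantiation).** *Let $(C',R',<')$ be the $\sigma$-update for a strong existential $R$-substitution $\sigma$. If $G\sigma$ is $C'$-strongly $R'$-valid, then $G$ is $C$-strongly $R$-valid.*

## 6 Conclusion

Strong reduction depends on the choice-condition alone. As a result, the proofs of Theorems 5.2–5.4 never carry raising functions through a substitution. They also need no ordering that combines $S_e$, $R$, and $<$, and no general theorem on unions of terminating relations. A non-constant existential valuation is built just once, where the conclusion of Theorem 5.2 asks for one.

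Wirth's preparatory *weak version*, for the non-liberalized δ-rule, has a different notion of reduction and is not treated here.⁴

## 7 The Proofs

**Proof of Lemma 3.3.** Suppose that $(s_i)$ descends in $P\cup Q$. As $P$ is wellfounded, the set $I:=\{i\mid s_{i+1}\,Q\,s_i\}$ is infinite. If $j$ is the next element of $I$ after $i\in I$, then $s_{j+1}\,Q\,s_j\,P^*\,s_{i+1}$, and hence $s_{j+1}\,Q\,s_{i+1}$. So $(s_{i+1})_{i\in I}$ descends in $Q$, a contradiction. **Q.e.d.**

**Proof of Lemma 3.4.** From $R\circ{<}\subseteq R$ we get $T\circ{<}\subseteq T$. In a product of factors $<$ and $T$, each $T$ therefore absorbs the factors $<$ directly after it, and the leading factors $<$ merge by transitivity. Thus ${<'}=({<}\cup T)^+$, which is a wellfounded ordering by Lemma 3.3.

The relation $R'$ is a union of products ending in $R$, so $R'\circ{<}\subseteq R'$. By definition, $R'\circ T\subseteq R'$. Hence $R'\circ{<'}\subseteq R'$.

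Finally, let $w\ne y$ be a free variable of $C(y)\sigma$. If $w$ is a δ-variable of $C(y)$, then $w<y$. Otherwise $w$ occurs in $\sigma(u)$ for some $u\in V_\gamma(C(y))$, and $u\,R\,y$. This gives $w\,T\,y$ for $w\in V_\delta$, and $w\,(E_\sigma\circ R)\,y$ for $w\in V_\gamma$. So $w<'y$ or $w\,R'\,y$, as required. **Q.e.d.**

**Proof of Lemma 4.3.** (1): Let $y\in\operatorname{dom}C$ and $u\in V_\gamma(C(y))$. Then $u\,R\,y$. As $S_e\circ R$ is irreflexive, $y\notin S_e\langle u\rangle$. Hence $(\pi[y\mapsto a])^e$ and $\pi^e[y\mapsto a]$ agree on the free variables of $C(y)$. By Coincidence, the two conditions on $y$ are equivalent.

(2): Every valuation has the form $\pi^e$, even with a constant $e$. By (1), the valuations $\pi^e$ considered in the definition of strong reduction are therefore exactly the members of $H(C)$. **Q.e.d.**

**Proof of Lemma 4.4.** Let $y\in\operatorname{dom}C$ and $u\in V_\gamma(C(y))$. Then $u\,R\,y$. As $T$ is irreflexive, $y$ does not occur in $\sigma(u)$. Hence $(\rho[y\mapsto a])_\sigma$ and $\rho_\sigma[y\mapsto a]$ agree on the free variables of $C(y)$. By Substitution and Coincidence,

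$$\rho[y\mapsto a]\models C'(y)\quad\text{iff}\quad\rho_\sigma[y\mapsto a]\models C(y).$$

This holds for all $a$, including $a=\rho(y)=\rho_\sigma(y)$. So the conditions on $y$ in the definitions of $\rho\in H(C')$ and $\rho_\sigma\in H(C)$ are equivalent. **Q.e.d.**

**Proof of Theorem 5.2.** Take $\chi$ from Definition 5.1. Since $t$ is closed, the invariant and Lemma 4.3(2) give

$$\chi\uplus\pi\models\Gamma\quad\text{whenever}\quad\chi\uplus\pi\in H(C).\tag{$*$}$$

By Lemma 4.3(1), the constant existential valuation $\chi$ solves $\Gamma$. This is the first claim.

*Choosing witnesses.* Let $D:=\operatorname{dom}C$, and well-order each universe of $\mathcal A$. For $\pi:V_\delta\to\mathcal A$ we define $\hat\pi:V_\delta\to\mathcal A$ by recursion on $<$. For $y\notin D$, let $\hat\pi(y):=\pi(y)$. For $y\in D$, all free variables of $C(y)$ other than $y$ already have values under $\chi$ or $\hat\pi$. Let $\hat\pi(y)$ be the least value of $y$ that then makes $C(y)$ false. If there is none, take the least object of the sort of $y$. By construction $\chi\uplus\hat\pi\in H(C)$, so $\chi\uplus\hat\pi\models\Gamma$ by $(*)$.

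*Defining the solution.* For $y\in D$, let $Z_y:=\{z\in V_\delta\setminus D\mid z<y\}$. By induction on $<$, the value $\hat\pi(y)$ depends only on $\pi|_{Z_y}$. Indeed, it is determined by the values $\hat\pi(z)$ with $z<y$, and each such $z$ either lies in $Z_y$, or lies in $D$ and has $Z_z\subseteq Z_y$. As $\varsigma$ is injective, we can therefore define $e$ by

$$\begin{aligned}
S_e\langle\varsigma(y)\rangle&:=Z_y, & \pi^e(\varsigma(y))&:=\hat\pi(y) &&\text{for }y\in\operatorname{dom}\varsigma,\\
S_e\langle u\rangle&:=\emptyset, & \pi^e(u)&:=\chi(u) &&\text{for }u\in V_\gamma\setminus\operatorname{ran}\varsigma.
\end{aligned}$$

The valuations $(\pi^e)_\varsigma$ and $\chi\uplus\hat\pi$ agree on the free variables of $\Gamma$. Both are $\chi$ on $V_\gamma(\Gamma)$, both are $\hat\pi$ on $V_\delta(\Gamma)\cap D$, and both are $\pi$ on $V_\delta(\Gamma)\setminus D$. Hence $\pi^e\models\Gamma\varsigma$ for every $\pi$.

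*Checking wellfoundedness.* Suppose $z\,S_e\,u\,R_1\,z'$. Then $u=\varsigma(y)$ for some $y$ with $z\in Z_y$, and we have $y<z'$ or $z'\in D$. Thus $z\notin D$, and $z<z'$ unless $z'\in D$. From its second member on, a descending sequence of $S_e\circ R_1$ would therefore stay outside $D$ and descend in $<$. So $S_e\circ R_1$ is wellfounded, and so is its subset $S_e\circ R_0$. **Q.e.d.**

**Proof of Theorem 5.3.** Each step yields an $(R',<')$-choice-condition. For Hypothesizing this follows from $R'\circ{<}\subseteq R\cup(R''\circ{<})\subseteq R'$. For Expansion it is assumed, and for Instantiation it is Lemma 3.4.

By Lemma 4.3(2), the invariant says that, for $(\Gamma,t)\in F$, every $\rho\in H(C)$ satisfying $\operatorname{Goals}(t)$ satisfies $\Gamma$. This holds for the empty forest.

*Hypothesizing and Expansion:* Since $H(C')\subseteq H(C)$, the invariant persists for all unchanged pairs. A newly hypothesized pair has $\operatorname{Goals}(t)=\{\Gamma\}$. If $t$ is expanded to $t'$, then

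$$\operatorname{Goals}(t')\supseteq(\operatorname{Goals}(t)\setminus\{\Delta\})\cup G.$$

So any $\rho\in H(C')$ satisfying $\operatorname{Goals}(t')$ satisfies $\Delta$ by Lemma 4.3(2). It then satisfies $\operatorname{Goals}(t)$, and hence $\Gamma$.

*Instantiation:* Let $\rho\in H(C')$ satisfy $\operatorname{Goals}(t\sigma)=\operatorname{Goals}(t)\sigma$. Then $\rho_\sigma$ satisfies $\operatorname{Goals}(t)$, and it lies in $H(C)$ by Lemma 4.4. Hence $\rho_\sigma\models\Gamma$, i.e. $\rho\models\Gamma\sigma$. **Q.e.d.**

**Proof of Theorem 5.4.** For the α- and β-rules, every valuation satisfying the children satisfies the parent, by the truth tables. The same holds for the γ-rules, because $A\{x\mapsto u\}$ implies $\exists x{:}\,A$, and its conjugate implies $\neg\forall x{:}\,A$. So these rules are strong reductions.

For a δ-rule, we first check that $(C',R',<')$ is an extension. Since $y\notin\operatorname{dom}C$, the relation $C'$ is a function, and Definition 3.1(2) holds by construction. All new pairs of $R'$ and $<'$ end in $y$, and $y\notin\operatorname{dom}({<'})$. A descending sequence of $<'$ would thus use only old pairs after its first step, so $<'$ is wellfounded.

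For the same reason, the first pair is old in any chain $w<'z<'z'$ or $w\,R'\,z<'z'$. If the second pair is old too, then $w<z'$ or $w\,R\,z'$, respectively. Otherwise $z\in L$ and $z'=y$. Then $w\in{<}\langle L\rangle\subseteq L$ or $w\in R\langle L\rangle\subseteq R\langle X\rangle$, respectively, by Definition 3.1(1). So $<'$ is transitive and $R'\circ{<'}\subseteq R'$.

Now let $\rho\in H(C')$ satisfy the child $N\,\Gamma\,\Pi$. If it satisfies $\Gamma\,\Pi$, it satisfies the parent. Otherwise it satisfies $N=C'(y)$, so $\rho[y\mapsto a]\models N$ for all $a$. As $y$ does not occur in $A$, this means $\rho\models\Phi$ for both δ-rules. Lemma 4.3(2) gives the required reduction. **Q.e.d.**

**Proof of Lemma 5.5.** Let $e'$ be a strong existential $(\mathcal A,R')$-valuation that solves $G\sigma$ with respect to $C'$. Put $S_e:=(S_{e'}\circ E_\sigma)\cup U_\sigma$. By Coincidence, the value of $\sigma(u)$ under $\pi^{e'}$ depends only on $\pi|_{S_e\langle u\rangle}$. So $\pi^e:=(\pi^{e'})_\sigma$ defines functions $e(u)$ of the required type.

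The relation $Q:=S_{e'}\circ R'$ is wellfounded and satisfies $Q\circ T\subseteq Q$. Since $S_e\circ R\subseteq Q\cup T$, Lemma 3.3 shows that $e$ is a strong existential $(\mathcal A,R)$-valuation.

If $\pi$ is $e$-compatible with $C$, then it is $e'$-compatible with $C'$, by Lemmas 4.3(1) and 4.4. Hence $\pi^{e'}\models G\sigma$, i.e. $\pi^e\models G$. **Q.e.d.**

## References and Notes

Juan P. Aguilera, Matthias Baaz (2019). *Unsound Inferences Make Proofs Shorter.* J. Symbolic Logic 84, pp. 102–122. Numbering as in arXiv:1608.07703.

Henk Doornbos, Roland Backhouse, Jaap van der Woude (1997). *A Calculational Approach to Mathematical Induction.* Theoretical Computer Sci. 179, pp. 103–135.

Martin Giese, Wolfgang Ahrendt (1999). *Hilbert's ε-Terms in Automated Theorem Proving.* TABLEAUX 1999, LNAI 1617, pp. 171–185, Springer.

Reiner Hähnle, Peter H. Schmitt (1994). *The Liberalized δ-Rule in Free Variable Semantic Tableaux.* J. Automated Reasoning 13, pp. 211–221.

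Leon Henkin (1949). *The Completeness of the First-Order Functional Calculus.* J. Symbolic Logic 14, pp. 159–166.

Ján Komara (2019). *Efficient Elimination of Skolem Functions in LKʰ.* arXiv:1909.01697.

Lawrence C. Paulson (1989). *The Foundation of a Generic Theorem Prover.* J. Automated Reasoning 5, pp. 363–397. arXiv:cs/9301105.

Raymond M. Smullyan (1968). *First-Order Logic.* Springer.

Claus-Peter Wirth (1998). *Full First-Order Sequent and Tableau Calculi With Preservation of Solutions and the Liberalized δ-Rule but Without Skolemization.* Research Report 698/1998, Universität Dortmund, revised 1999. arXiv:0902.3730.

Claus-Peter Wirth (2004). *Descente Infinie + Deduction.* Logic J. of the IGPL 12, pp. 1–96.

Claus-Peter Wirth (2017). *A Simplified and Improved Free-Variable Framework for Hilbert's epsilon as an Operator of Indefinite Committed Choice.* IfCoLog J. of Logics and their Applications 4(2). arXiv:1104.2444.

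¹ Wirth (1998) requires $\mathcal{AX}$ to be $(V_\gamma\times V_\delta)$-valid: $\pi^e\models\mathcal{AX}$ for all $\pi$, for some $e$ with $S_e\circ(V_\gamma\times V_\delta)$ irreflexive. This irreflexivity means $S_e=\emptyset$, so the requirement is that of Definition 5.1. It supplies an object of each sort, so nonempty universes are no additional assumption.

² In the original notation, $\pi^e$ is $\epsilon(e)(\pi)\uplus\pi$, and $\pi^e\models G$ reads "$G$ is $(\pi,e,\mathcal A)$-valid".

³ As in the original, the expanded node ceases to be a leaf even if $G$ is empty.

⁴ Weak reduction quantifies over $\pi$ separately in premise and conclusion, and it does depend on $R$. In a universe with at least two objects, $\{\forall x{:}\ u=x\}$ weakly reduces to $\{u=y\}$ for $R=\{(u,y)\}$, but not for $R=\emptyset$.
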